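# An Asymptotically Exact Error Bound from log(1/δ) Test Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A test set bound with slack $\eta$ needs at least of order $\ln(1/\delta)/\eta$ held-out labels. We show that in binary classification, unlabeled data can remove the dependence on $\eta$. For every learning algorithm and every large training size, there is a bound that uses $k$ test labels and fails with probability at most $2^{-k}+o(1)$ under every IID distribution. This confidence is optimal.

When the true error is bounded below $1/4$, the slack is $o(1)$ on all noisy problems, all unbalanced problems, and all problems realizable by a known class without exponentially many concepts in a small ball. The last case includes the parities and nearly orthogonal classes behind the known impossibility results.

The proof has three parts:

1. A Bayesian learning curve can jump abruptly only from guessing to perfect prediction.
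2. At such a jump, no plausible rival concept is partly correlated with the truth.
3. The few candidates that remain are told apart at one bit per test label.

The result is information-theoretic, and the bound is not efficiently computable as constructed.

## 1. Introduction

How many labels must be withheld from a learning algorithm in order to know how well it did? Kääriäinen and Langford (2005) compared error bounds that assume only IID data. They observed a trade-off: bounds that withhold labels are tight, while bounds for the classifier trained on everything are not. Their semi-supervised bounds transfer a guarantee from a validated classifier to the final one, and pay the disagreement rate of the two. That payment need not vanish as the sample grows.

Other approaches restrict the algorithm or change the classifier. Occam bounds need a small class (Blumer et al., 1987), and leave-one-out needs stability (Devroye & Wagner, 1979). Progressive validation certifies a mixture of earlier classifiers (Blum et al., 1999). The bound of Garg et al. (2021) adds randomly labeled data to the training set.

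Some concession is necessary. Gastpar et al. (2023; 2024) show that the error of an algorithm that learns parities, or another nearly orthogonal class, may be impossible to estimate from its training set. Feldman et al. (2026) give further examples. Luo and Barber (2024) and Talwar (2026) prove lower bounds in other models of evaluation. To our knowledge, for an arbitrary algorithm the only known remedy is a test set that grows with the precision required.

We show that a test set of constant size can suffice. Validity requires only the IID assumption. Tightness is proved outside one exceptional case, which we have not been able to remove: problems that are at once essentially noise-free, essentially balanced, and not realizable by a known, locally sparse class.

A problem is a distribution $D$ on $X\times\{-1,+1\}$ with input marginal $D_X$. Write $e(c,D)=\Pr(c(x)\ne y)$. A deterministic measurable algorithm $A$ receives $S\sim D^n$ and outputs $c=A(S)$. We also have a test set $T\sim D^k$ and unlabeled data $U\sim D_X^m$.

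Section 2 gives the baseline and the lower bounds, and Section 3 states the result. Sections 4 to 6 prove it.

## 2. Test Set Bound

The test set bound inverts the binomial tail of the number of mistakes on $T$ (Langford, 2005). Its smallest possible value is $1-\delta^{1/k}$. For $k=7$ and $\delta=0.01$ this is $0.48$, even if $c$ is perfect.

We compare it with all other bounds in the following sense.

**Definition 1** *A bound is a possibly randomized function $b(S,T,U)$, which may depend on $A$. It is $\delta$-valid if $\Pr(e(c,D)>b)\le\delta$ for every $D$. For $\gamma\in(0,1/2]$, it is $(\gamma,\eta)$-tight on $D$ if*
$$\Pr\big(e(c,D)\le \tfrac12-\gamma\ \text{ and }\ b>e(c,D)+\eta\big)\le\eta .$$

The next theorem marks the limits of any improvement. The third example is adapted from Feldman et al. (2026).

**Theorem 1** *(Limits) Let $0<\eta<w<1/2$ and $n\ge 1/w$. In each setting below there are an algorithm and a family of noise-free problems such that every $\delta$-valid bound that is $(\gamma,\eta)$-tight on the family obeys the stated inequality.*

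1. *No unlabeled data, and all labels equal: $\delta\ge(1-w)^k/8-\eta$.*
2. *Any $m$, a large label set, and concepts at pairwise distance at least $w$: $\delta\ge(1-w)^k/8-\eta$.*
3. *Any $m$, binary labels, and concepts at pairwise distance $1/2$: $\delta\ge2^{-k}\big(1-\eta(2+\ln(1/\eta))\big)$.*

**Proof.** For the first two parts, let $q=(1-w)^n\le 1/2$ and $M=\lceil 1/q\rceil$, and draw $\theta\in\{0,1\}^M$ uniformly. An example shows a set $I$, containing each coordinate independently with probability $w$, together with $\theta_I$.

In part 1 the input is $(I,\theta_I)$ and the label is $+1$. The classifier predicts $-1$ when the input shows a one at a coordinate absent from $S$. In part 2 the input is $I$ and the label is $\theta_I$. The classifier fills absent coordinates with zeros.

With probability $Mq(1-q)^{M-1}(1-w)^k\ge(1-w)^k/4$, exactly one coordinate is absent from $S$, and it is also absent from $T$. Its bit is then fair and independent of the data, and it makes the error either $0$ or $w$. By tightness, this event occurs with error $0$ and $b\le\eta$ with probability at least $(1-w)^k/8-\eta$. It occurs equally often with error $w$ and $b\le\eta$.

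For part 3, let $s=\lceil\ln(1/\eta)\rceil$ and let $x$ be uniform on $\{\pm1\}^M$ with $M=s2^n$. Under $D_i$ the label is coordinate $i$. Under $D_0$ it is a fair coin, so every classifier has error $1/2$. Let $A$ output the first coordinate that fits $S$, if there is one. Then
$$\Pr\nolimits_0(b\le\eta)\ge\sum_i2^{-n-k}\Pr\nolimits_i(A=i,\ b\le\eta)\ge 2^{-k}\big(\Pr\nolimits_0(\text{some coordinate fits }S)-s\eta\big).$$
The last probability is at least $1-e^{-s}$. □

## 3. An Exact Semi-Supervised Bound

With binary labels and unlabeled data, part 3 of Theorem 1 can be matched.

**Definition 2** *Fix $n$ and a nonempty finite class $\mathcal F$ of classifiers. A problem $D$ is $(\varepsilon,\rho)$-regular if at least one of the following holds.*

1. *(Noisy) Its Bayes error is at least $\varepsilon$.*
2. *(Unbalanced) $|\Pr(y=1)-1/2|\ge\varepsilon$.*
3. *(Locally sparse) Its labels are given by a member of $\mathcal F$, and each member has at most $e^{\rho n}$ members within disagreement probability $\varepsilon$ under $D_X$.*

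Let $L=1$ if $\gamma>1/4$, and $L=\lfloor1/(4\gamma^2)\rfloor$ otherwise.

**Theorem 2** *(Exact Semi-Supervised Bound) For all $k$, $\gamma\in(0,1/2]$ and $\varepsilon,\eta\in(0,1/2)$ there are $\rho>0$ and $n_0$ with the following property. For all $X$, $A$ and $\mathcal F$, all $n\ge n_0$ and all $m\ge n^3+16\varepsilon^{-1}\ln|\mathcal F|$, there is a bound that is*

- *$(L2^{-k}+\eta)$-valid, and*
- *$(\gamma,\eta)$-tight on every $(\varepsilon,\rho)$-regular problem.*

For example, seven test labels give 99% confidence. On regular problems, the slack then tends to zero in probability for classifiers of error at most $0.24$.

The algorithm is run unchanged. It need not be stable or symmetric, and its output need not lie in $\mathcal F$. The size of $\mathcal F$ affects only the amount of unlabeled data.

The first two cases of Definition 2 do not need Section 5. The third is the hard one. It covers every class whose members are more than $\varepsilon$ apart, however large the class is. Examples under uniform inputs are nearly orthogonal families, parities, and polynomials of fixed degree over $\mathbb F_2$ in any number of variables.

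Separation does not make the problem trivial. A concept can have exponentially many others at distance $0.1$, and validity must also hold for targets outside $\mathcal F$. By part 2 of Theorem 1, the statement is false for separated classes when there are many labels.

## 4. Bayesian Learning Curves

The bound will come from the minimax theorem, so we first study an arbitrary prior.

Let $\Omega$ be a finite set with uniform measure $\mu$. Inner products, the $L^2$ norm $\|\cdot\|$ and the $L^1$ norm $\|\cdot\|_1$ refer to $\mu$. Put $d(f,g)=(1-\langle f,g\rangle)/2$ and $\operatorname{sign}0=1$.

Draw $f\in\{\pm1\}^\Omega$ from a prior $\pi$, and draw $x_1,x_2,\dots$ independently from $\mu$. Let $S_t=(x_i,f(x_i))_{i\le t}$, and let $Z_t$ be the prior mass of the functions that fit $S_t$. Write $\pi_t$ for the posterior and $p_t(y|x)$ for the predictive probability, and set
$$g_t=E[f\mid S_t],\qquad q_t=E\|g_t\|^2,\qquad \psi_t(x)=\ln p_t(f(x)|x).$$

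We need some standard facts. Part (c) below is the pinning, or correlation rounding, argument (Montanari, 2008; Raghavendra & Tan, 2012).

**Lemma 1** *Let $s\le t$, and let $x,x'$ be fresh uniform points.*

*(a) $E\|g_t-g_s\|^2=q_t-q_s$.*

*(b) $\Pr(Z_t/Z_s\le\zeta2^{-(t-s)})\le\zeta$ for all $\zeta>0$. Hence each moment of $\psi_t(x)$ is bounded by an absolute constant, and $E\|\psi_t\|^2\le4$.*

*(c) With $C_t(x,x')=\operatorname{Cov}(f(x),f(x')\mid S_t)$, we have $E\,C_t(x,x')^2\le q_{t+1}-q_t$. Hence $E\langle f-g_t,u\rangle^2\le\sqrt{q_{t+1}-q_t}$ whenever $u$ is determined by $S_t$ and $\|u\|\le1$.*

**Proof.** (a) The sequence $g_t$ is a martingale.

(b) Given $S_s$ and the new inputs, $Z_t/Z_s$ is the probability of the observed labeling, which is one of at most $2^{t-s}$.

(c) Given $S_t$ and $x_{t+1}=x$, we have $C_t(x,x')=\operatorname{Cov}(f(x),g_{t+1}(x'))$. Its square is at most the conditional variance of $g_{t+1}(x')$. The second claim follows by Cauchy–Schwarz. □

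Next, a symmetric statistic hardly notices where a few points fall. Part (a) is the projection bound of Hájek (1968).

**Lemma 2** *Let $F$ be a symmetric function of $N$ independent $\mu$-points.*

*(a) $\operatorname{Var}E[F\mid x_N]\le EF^2/N$.*

*(b) If $\mu(V)\ge v$, then drawing the last $s$ points from $\mu(\cdot|V)$ instead changes $EF$ by at most $s\,v^{-s/2}\sqrt{EF^2/N}$.*

**Proof.** (a) The $N$ centered projections $E[F|x_i]-EF$ are orthogonal and have equal norms. Apply Bessel's inequality.

(b) The new mean is $E[Fw]$, where $w$ averages $\prod_{i\in I}1_V(x_i)/\mu(V)$ over all $s$-sets $I$. Each term has mean $1$ and second moment at most $v^{-s}$. Terms with disjoint index sets are independent, and at most a fraction $s^2/N$ of pairs intersect. So $\operatorname{Var}w\le s^2v^{-s}/N$. □

### 4.1. Smooth or Jump

Consider any sequence of pairs $(\Omega,\pi)$ indexed by $n\to\infty$. After passing to a subsequence, $q_{n+s}\to\bar q_s$ for every integer $s$. The $\bar q_s$ are nondecreasing in $[0,1]$, so they have limits $\bar q_{\pm\infty}$. Choose $j=j_n\to\infty$ so slowly that $3j^3\le n$ and
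$$\max_{|s|\le3j^3}|q_{n+s}-\bar q_s|\to0 .$$

Subscripts $\pm$ refer to the times $n\pm j$. By Lemma 1(a), posterior means at two times in $[n-3j^3,n-j+1]$ are at mean squared distance $o(1)$. The same holds in $[n+j,n+3j^3]$. Lemma 1(c) then gives
$$\langle f-g_\pm,u\rangle\to0\ \text{ in probability, if $u$ is determined by }S_{n\pm j}\text{ and }\|u\|\le1. \tag{1}$$

Concentration of this kind is usually proved after averaging over a perturbation (Barbier & Panchenko, 2022). We need to know what happens at the given time $n$. The next lemma is in the spirit of the rounding of phase transitions by disorder (Aizenman & Wehr, 1990).

**Lemma 3** *(Smooth or Jump) There are $\tau_n\to0$ such that, with probability $1-o(1)$, one of the following holds.*

- *Smooth: $\|g_+-g_-\|\le\tau_n$.*
- *Jump: $\|g_-\|\le\tau_n$ and $\|g_+-f\|\le\tau_n$.*

**Proof.** *Step 1: the log loss improves equally at all inputs.* Let $\ell=j^3$ and $\mathcal G=(f,S_{n-\ell})$. Put $\bar\psi_t=E[\psi_t|\mathcal G]$ and $\Psi_t=\langle\psi_t,1\rangle$. Write $Z(\cdot)$ for the prior mass fitting a sample, and $S+x$ for $S$ with $(x,f(x))$ added. If $x_{t+1}=x'$, then
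$$\psi_{t+1}(x)-\psi_t(x)=\ln\frac{Z(S_t+x+x')\,Z(S_t)}{Z(S_t+x)\,Z(S_t+x')},$$
which is symmetric in $x$ and $x'$. Averaging gives
$$\bar\psi_{t+1}(x)-\bar\psi_t(x)=E[\Psi_{t+1}\mid\mathcal G,\,x_{t+1}=x]-E[\Psi_t\mid\mathcal G].$$

Given $\mathcal G$, $\Psi_{t+1}$ is symmetric in the later inputs. For $t\ge n-j$, Lemma 2(a) bounds the expected variance over $x$ of the right side by $4/(\ell-j)$. Summing $2j$ increments,
$$E\operatorname{Var}_x(\bar\psi_+-\bar\psi_-)\le16j^2/(\ell-j)\to0 .$$

The bars can be removed. By Lemma 1(b), if two posterior means are $o(1)$ apart in mean square, then so are the corresponding functions $\psi$. Thus $\psi_-$ is close to $\psi_{n-\ell}$, which $\mathcal G$ determines, and $E\|\psi_--\bar\psi_-\|^2\to0$.

For $\psi_+$, take a second continuation from time $n-\ell$ to time $n+j$, independent given $\mathcal G$, and let it give $\psi'_+$. Both posterior means are close to that of the union of the two samples, which has size $n+2j+\ell$. Hence
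$$E\|\psi_+-\bar\psi_+\|^2=\tfrac12E\|\psi_+-\psi'_+\|^2\to0.$$
We conclude that $E\operatorname{Var}_x(\psi_+-\psi_-)\to0$.

*Step 2: the likelihood ratio is constant.* Put $r(x,y)=p_-(y|x)/p_+(y|x)$, and let $\nu$ be the law $\mu(x)p_+(y|x)$. By Step 1, the values of $\ln r$ at two fresh labeled examples differ by $o(1)$ in probability.

Given $S_{n+j}$, each of these examples has law $\nu$. Their joint law is within total variation $\frac12E_{x,x'}|C_{n+j}(x,x')|$ of $\nu^2$, and this tends to zero in mean. So the same statement holds for two independent draws from $\nu$.

Let $K$ be a median of $r$ under $\nu$. Since $E_\nu r\le1$, we have $K\le2$. By symmetrization, $r-K\to0$ in probability.

*Step 3: binary labels leave two options.* Fix $\tau\in(0,0.1)$ and $\sigma=\tau^2/20$. With probability $1-o(1)$, all of the following hold:

- $|r-K|\le\sigma$ outside a set of $\nu$-measure $\sigma$;
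- $|r(x,f(x))-K|\le\sigma$ outside a set of $\mu$-measure $\sigma$;
- $|\langle f-g_\pm,\operatorname{sign}g_\pm\rangle|\le\sigma$, by (1).

If $K\ge1-\tau$, then $\|g_+-g_-\|_1=2E_\nu(1-r)_+\le2\tau+4\sigma$.

Suppose $K<1-\tau$. Each $x$ has a label with $p_-\ge p_+$, and these labels have total $\nu$-mass at most $\sigma$. Therefore $\|g_+\|_1\ge1-2\sigma$. It follows that $\langle f,\operatorname{sign}g_+\rangle\ge1-3\sigma$ and $\|f-g_+\|_1\le5\sigma$. Since $p_-=rp_+$, we obtain
$$\|fg_--\theta\|_1\le10\sigma,\qquad\text{where }\theta=2K-1<1-2\tau .$$

Assume $|\theta|>\tau$. Then $\operatorname{sign}g_-=f\operatorname{sign}\theta$ outside a set of measure $\tau/2$, so $\langle f,\operatorname{sign}g_-\rangle$ is within $\tau$ of $\operatorname{sign}\theta$. It is also within $\sigma$ of $\|g_-\|_1$, and so within $11\sigma<\tau$ of $|\theta|$. This is impossible for either sign of $\theta$. Hence $|\theta|\le\tau$ and $\|g_-\|_1\le2\tau$.

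All these functions are bounded, so small $L^1$ norms give small $L^2$ norms. Let $\tau\to0$ slowly. □

## 5. Rival Concepts

Jumps do occur, for instance with parities on about $n$ bits. We now show that their structure is very restricted.

Let $B$ be the event $\|g_-\|\le\tau_n$. A *replica* is a draw from $\pi_n$, independent of everything else given $S_n$.

**Theorem 3** *(No Correlated Rivals) For $\varepsilon,\beta\in(0,1/2)$ there is $\rho>0$, depending only on $\varepsilon$ and $\beta$, with the following property. Suppose $\mathcal F\subseteq\{\pm1\}^\Omega$ has at most $e^{\rho n}$ members in every $d$-ball of radius $\varepsilon$. Then, for a replica $a$,*
$$\Pr\big(B,\ f\in\mathcal F,\ \beta\le\langle f,a\rangle\le1-\beta\big)\to0 .$$

The prior is arbitrary, and the rival $a$ need not belong to $\mathcal F$.

The idea is to treat rivals as noisy copies of $f$ and reconstruct $f$ from them, as in sequence reconstruction (Levenshtein, 2001). The rivals could then locate a set on which all of them are wrong, and which the sample avoids. Exchangeability forbids this.

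### 5.1. Rivals Have an Edge Everywhere

Define
$$\alpha=\tfrac{1+\beta}2\ln(1+\beta)+\tfrac{1-\beta}2\ln(1-\beta)\in(0,\ln2),\qquad \kappa=\tfrac12e^{\alpha/4}\in(\tfrac12,1).$$

**Lemma 4** *(Uniform Edge) For all $v,\zeta>0$ there is $\ell$ such that the following holds for all large $n$. Let $V$ be a random set with $\mu(V)\ge v$ which, given $(f,S_{n-\ell})$, is independent of the later inputs and the replica $a$ jointly. Then*
$$\Pr\big(B,\ \langle f,a\rangle\ge\beta,\ \mu(a=f\mid V)\le\kappa\big)\le\zeta .$$

**Proof.** We take $t$ large, then $\ell$ large, then $n$ large. An event holds *typically* if the probability that $B$ occurs without it becomes arbitrarily small under these choices, uniformly in $V$. For large $n$, $B$ is determined by $S_{n-\ell}$. Put
$$\Delta=\frac1t\sum_{s=n-t}^{n-1}|\psi_s(x_{s+1})+\ln2|,\qquad\text{so that}\qquad \Big|\ln\frac{2^tZ_n}{Z_{n-t}}\Big|\le t\Delta .$$
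Lemma 1(a) gives $\limsup_nE[1_B\|g_{n-s}\|^2]\le\bar q_{-s}-\bar q_{-\infty}$, which tends to zero as $s\to\infty$. Also $\psi_s+\ln2=\ln(1+fg_s)$ has bounded moments. Averaging over $s$,
$$\lim_{t\to\infty}\limsup_nE[1_B\Delta]=0. \tag{2}$$

*Correlated functions have little mass at time $n-t$.* Let
$$W=\pi_{n-t}\{\varphi:\langle f,\varphi\rangle\ge\beta\},\qquad Q=E_{\varphi\sim\pi_{n-t}}\prod_{i=n-t+1}^n\frac{1+\beta f(x_i)\varphi(x_i)}2 .$$
As a function of the last $t$ labels, $Q$ is a probability distribution. Their true predictive probability is $Z_n/Z_{n-t}$, so $E[QZ_{n-t}/Z_n]\le1$. By Markov's inequality and (2), typically $Q\le2^{-t}e^{\alpha t/6}$.

For a lower bound, restrict $\varphi$ to the set defining $W$ and apply Jensen's inequality. This bounds $\ln(2^tQ/W)$ below by a sum of $t$ terms. Given $(f,S_{n-t})$, the terms are independent and bounded, and each has mean at least $\alpha$. By Chebyshev's inequality, typically $Q\ge2^{-t}We^{11\alpha t/12}$. Hence, typically,
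$$W\le e^{-3\alpha t/4}. \tag{3}$$

*Moving the last inputs into $V$.* Let $\Pr'$ be the law under which the last $t$ inputs are drawn from $\mu(\cdot|V)$. Statement (3) remains typical, since it does not involve those inputs.

Under $\Pr'$, the term of $\Delta$ with index $s$ has conditional mean at most $\|\psi_s+\ln2\|_1/v$. Given $(f,S_{n-\ell},V)$, this norm is symmetric in the inputs from time $n-\ell+1$ to time $s$. By Lemma 2(b), its means under the two laws differ by $O(tv^{-t/2}/\sqrt{\ell-t})$ on average. So (2) shows that $\Delta\le\alpha/4$ is typical under $\Pr'$.

Let $H=\{\varphi:\langle f,\varphi\rangle\ge\beta,\ \mu(\varphi=f|V)\le\kappa\}$. Each member of $H$ fits the last $t$ examples with conditional $\Pr'$-probability at most $\kappa^t$. Therefore
$$E'\big[\pi_n(H);\ \text{(3) holds and }\Delta\le\alpha/4\big]\le\kappa^t\,e^{-3\alpha t/4}\,2^te^{\alpha t/4}=e^{-\alpha t/4}.$$
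Thus $E'[1_B\pi_n(H)]$ becomes arbitrarily small. Finally, $\pi_n(H)$ is bounded and symmetric in the last $\ell$ inputs. Lemma 2(b) transfers the conclusion to $E[1_B\pi_n(H)]=\Pr(B,\,a\in H)$. □

### 5.2. Replicas Cannot Locate Their Common Mistakes

**Lemma 5** *(Counting) Let $a_1,\dots,a_R$ be independent draws from $\pi_t$ given $S_t$. Let $\mathcal L$ be a list of at most $\Lambda$ functions, determined by $a_1,\dots,a_R$ alone. For $\lambda>0$ and every integer $r\ge1$,*
$$\Pr\big(\text{some }\varphi\in\mathcal L\text{ fits }S_t\text{ and has }\mu(a_1=\dots=a_R=-\varphi)\ge\lambda\big)\le\frac{\Lambda}{\binom{t+r}r\lambda^r}.$$

**Proof.** Call this probability $p$. The joint law of $(a_1,\dots,a_R,x_1,\dots,x_t)$ is
$$w_t=\prod_{i\le t}\mu(x_i)\prod_{l\le R}\pi(a_l)\cdot\frac{I(a_1,\dots,a_R\text{ agree on }x_1,\dots,x_t)}{Z_t^{R-1}},$$
where $Z_t$ is computed from the common labels. Appending inputs on which the $a_l$ agree can only decrease $Z$. For such inputs, $w_{t+r}\ge w_t\prod_{i>t}\mu(x_i)$.

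For each outcome in the event, take the first suitable $\varphi$ and append $r$ inputs from $\{a_1=\dots=a_R=-\varphi\}$. This shows that under $w_{t+r}$, with probability at least $p\lambda^r$, some member of $\mathcal L$ disagrees with $a_1$ at exactly the last $r$ positions.

The law $w_{t+r}$ is symmetric in the inputs, so the same holds for every set of $r$ positions. At most $\Lambda$ of these events occur at once. Hence $\binom{t+r}rp\lambda^r\le\Lambda$. □

**Proof of Theorem 3.** Choose an odd $R$ with $\Pr(\mathrm{Bin}(R,\kappa)<R/2)\le\varepsilon/2$. Set
$$v=\varepsilon2^{-R-1},\qquad\lambda=\tfrac12(\beta/2)^R,\qquad\rho=\lambda/3 .$$
Suppose the probability in the theorem is at least $p>0$ for infinitely many $n$. Choose $\zeta>0$ with $(2^R+R)\zeta\le p^R\lambda/2$, and take $\ell$ from Lemma 4.

Given $\mathcal G=(f,S_{n-\ell})$, continue the sample to time $n$ in $R$ independent ways. Draw a replica $a_l$ for each continuation, and let $E_l$ be the event of the theorem for $a_l$. By Jensen's inequality, $\Pr(\bigcap_lE_l)\ge p^R$.

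*The rivals share mistakes.* Given $\mathcal G$ and $\bigcap_lE_l$, the $a_l$ are IID and satisfy $d(f,a_l)\ge\beta/2$. Because labels are binary, rivals that are all wrong at a point agree there. By Jensen's inequality, $\mu(a_1=\dots=a_R=-f)$ has conditional mean at least $(\beta/2)^R=2\lambda$. It is therefore at least $\lambda$ with conditional probability at least $\lambda$.

*Their majority is close to $f$.* For each $l$, partition $\Omega$ by the values of $fa_1,\dots,fa_{l-1}$. Apply Lemma 4 to $a_l$ and each cell, using $\Omega$ in place of a cell of measure below $v$. There are fewer than $2^R$ cells over all $l$.

So on $\bigcap_lE_l$, outside probability $2^R\zeta$, each $a_l$ agrees with $f$ on more than a $\kappa$ fraction of each of its cells of measure at least $v$. Reveal the votes at a uniform point one at a time. Until the point enters a small cell, each vote is correct with conditional probability above $\kappa$. Hence
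$$d\big(f,\operatorname{maj}(a_1,\dots,a_R)\big)\le\varepsilon/2+2^Rv=\varepsilon .$$

*Returning to one sample.* By Lemma 1(b), outside probability $R\zeta$ every continuation has $Z_n\ge\zeta2^{-\ell}Z_{n-\ell}$. On such a continuation, $\pi_n\le(2^\ell/\zeta)\pi_{n-\ell}$ pointwise.

Let $\mathcal L$ consist of the members of $\mathcal F$ within distance $\varepsilon$ of the majority. With probability at least $p^R\lambda/2$, all these pointwise bounds hold and
$$f\in\mathcal L,\qquad\mu(a_1=\dots=a_R=-f)\ge\lambda. \tag{4}$$
Consequently, if the $a_l$ are instead drawn independently from $\pi_{n-\ell}$, then (4) has probability at least $(\zeta2^{-\ell})^Rp^R\lambda/2$. This is a positive constant.

Now apply Lemma 5 with $t=n-\ell$ and $r=\lfloor\lambda t/e\rfloor$. Since $\binom{t+r}r\lambda^r\ge(\lambda t/r)^r\ge e^r$, the probability of (4) is at most $e^{\rho n-r}\to0$. This is a contradiction. □

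## 6. From Priors to a Bound

Decreasing $\eta$ only strengthens Theorem 2. We take $\eta<\gamma/2$ and then $\beta\le\eta$ small enough that two conditions hold. First,
$$L\Big(\big(\tfrac{1+\beta}2\big)^k-2^{-k}\Big)+k\beta\le\eta/2. \tag{5}$$
Second, a ball of radius $1/2-\gamma+2\eta$ contains at most $L$ functions with pairwise inner products below $\beta$.

The second condition is the bound of Johnson (1962). To check it, put $\gamma'=\gamma-2\eta$. If $\gamma>1/4$, any two functions in the ball have inner product at least $4\gamma'-1$, which exceeds $\beta$ for small $\eta$. Otherwise, suppose there were $L+1$ such functions. Applying Cauchy–Schwarz to their sum and the center gives $4\gamma'^2(L+1)\le1+L\beta$. This fails for small $\eta$ and $\beta$, because $4\gamma^2(L+1)>1$.

Take $\rho$ from Theorem 3 with parameters $\varepsilon/4$ and $\beta$.

### 6.1. A Finite Game

A *game* consists of:

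- a set $\Omega$ with $|\Omega|\ge n^3$;
- a table assigning a function $h\in\{\pm1\}^\Omega$ to every labeled sample $S_n$;
- a possibly empty class $\mathcal F$ with at most $e^{\rho n}$ members in each ball of radius $\varepsilon/4$.

A *rule* maps $S_{n+k}$ to a multiple $\hat e$ of $\eta$ in $[0,2]$. A *regular law* for $f$ is one of the following:

- a product law with $E_x\min_y\Pr(f(x)=y)\ge\varepsilon/2$;
- a point mass with $|\langle f,1\rangle|\ge\varepsilon$;
- a point mass in $\mathcal F$.

**Lemma 6** *For all large $n$, every game has a randomized rule such that*
$$\Pr\big(\hat e<d(f,h)-\eta\big)-L2^{-k}\le\eta\qquad\text{for every fixed }f, \tag{6}$$
$$\Pr\big(d(f,h)\le\tfrac12-\gamma+\eta\ \text{ and }\ \hat e>d(f,h)+2\eta\big)\le\eta\qquad\text{for every regular law.} \tag{7}$$

**Proof.** Regard each constraint as a move of an adversary, whose payoff is its left side. There are finitely many deterministic rules. By the minimax theorem and compactness, it suffices to answer each finite mixture of moves with average payoff at most $\eta$.

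Suppose this fails for infinitely many $n$. The offending mixtures define priors $\pi$, and we pass to a subsequence as in Section 4.1. Consider the following rule, with its output rounded up to a multiple of $\eta$.

1. If $B$ does not occur, output $(1-\langle g_-,h\rangle)/2$.
2. Otherwise draw $M$ replicas, for a constant $M$ chosen below. Keep those that lie in $\mathcal F$ and are within distance $1/2-\gamma+2\eta$ of $h$.
3. Among these, choose a maximal set with pairwise distances at least $\beta/2$. Call its members *candidates*.
4. Output the smallest $d(\varphi,h)$ over candidates $\varphi$ that fit the last $k$ examples. If there is none, output $1$.

Outside $B$, the smooth case of Lemma 3 holds, except with probability $o(1)$. By (1), the unrounded output is then $d(f,h)+o(1)$ in probability. It remains to treat $B$.

*Validity.* Given $S_n$, the truth and the replicas are IID. Apply Theorem 3 to all ordered pairs among them. Outside probability $o(1)$, the candidates have pairwise inner products below $\beta$, so there are at most $L$ of them. Moreover, each candidate $\varphi$ has either $\langle\varphi,f\rangle>1-\beta$ or $\langle\varphi,f\rangle<\beta$.

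A candidate of the first kind has $d(\varphi,h)\ge d(f,h)-\beta/2$, and does no harm. One of the second kind fits the test examples with conditional probability at most $((1+\beta)/2)^k$. This holds whatever move was drawn. The moves (6) therefore contribute at most $L\big(((1+\beta)/2)^k-2^{-k}\big)+o(1)$ to the average payoff.

*Tightness.* We again discard events of probability $o(1)$. In the smooth case on $B$, we have $\|g_+\|\le2\tau_n$. By (1), $d(f,h)=1/2+o(1)$, so the event in (7) does not occur.

An unbalanced $f$ is incompatible with $B$, by (1) with $u=1$. A noisy product law is incompatible with a jump. Indeed, given that move and $S_{n+j}$, the unsampled labels are still independent with their original laws. So $d(f,\operatorname{sign}g_+)\ge\varepsilon/4$ with probability $1-o(1)$.

This leaves a jump with $f\in\mathcal F$. Fix $s$, and call a function *decodable* if it is within distance $\beta/4$ of the sign of the posterior mean obtained when it labels $x_{n+1},\dots,x_{n+s}$. Since $d(f,\operatorname{sign}g)\le\|f-g\|^2$, Markov's inequality gives
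$$\limsup_n\Pr(\text{jump, and }f\text{ is not decodable})\le(4/\beta)(\bar q_\infty-\bar q_s).$$
Choose $s$ to make this at most $\eta/8$.

Among $f$ and the $M$ replicas, group the decodable members of $\mathcal F$ by their $s$ labels. At most $2^s$ are alone in their group. By exchangeability, $f$ is one of these with probability at most $2^s/(M+1)$. Choose $M$ to make this at most $\eta/8$.

Otherwise some replica in $\mathcal F$ is within distance $\beta/2$ of $f$. If $d(f,h)\le1/2-\gamma+\eta$, that replica is kept, so some candidate is within distance $\beta$ of $f$. A candidate this close fails the test with probability at most $k\beta$. If it passes, then $\hat e\le d(f,h)+2\eta$.

The moves (7) thus contribute at most $\eta/4+k\beta+o(1)$. By (5), the average payoff is at most $3\eta/4+o(1)$, a contradiction. □

### 6.2. Using the Unlabeled Data

The last step is a standard transductive reduction; compare Dughmi and Pour (2026). The passage between priors and worst-case guarantees is also discussed by Feldman et al. (2026).

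**Proof of Theorem 2.** Put the $N=n+k+m$ inputs of $S$, $T$ and $U$ in random order, and let $\Omega$ be their index set. Let $f$ be the vector of their labels, including the unobserved labels of $U$.

For each labeled sequence of $n$ indices, let $h$ be the predictions on this pool of the classifier that $A$ learns from it. Restrict $\mathcal F$ to the pool, and replace it by the empty class if it violates the ball condition. This defines a game. Run the rule of Lemma 6 on $(S,T)$ and output
$$b=\hat e+2\eta .$$
Only finitely many games can arise, so this is measurable. Three observations complete the proof.

*Sampling.* The labeled pool is IID from $D$, and the indices of $(S,T)$ are an independent uniform sample without replacement. Sampling them with replacement changes probabilities by at most $(n+k)^2/N=o(1)$.

*Pool error.* The classifier $c$ is independent of $U$ and its labels. Hence $|d(f,h)-e(c,D)|\le\eta$ with probability $1-o(1)$.

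*Regularity.* If $D$ is noisy, then with probability $1-o(1)$ the law of $f$ given the inputs is a regular product law. If $D$ is unbalanced, then $|\langle f,1\rangle|\ge\varepsilon$ with probability $1-o(1)$.

Suppose $D$ is locally sparse. By the Chernoff bound, outside probability $|\mathcal F|^2e^{-\varepsilon N/8}=o(1)$, all pairs in $\mathcal F$ at true distance above $\varepsilon$ have pool distance above $\varepsilon/2$. Every pool ball of radius $\varepsilon/4$ then has at most $e^{\rho n}$ members, and $f$ belongs to the restricted class.

These estimates are uniform in $X$, $A$, $\mathcal F$ and $D$. So (6) shows that $b$ is $(L2^{-k}+2\eta)$-valid for large $n$, and (7) shows that it is $(\gamma,5\eta)$-tight on regular problems. Replace $\eta$ by $\eta/5$. □

## 7. Discussion

The trade-off observed by Kääriäinen and Langford (2005) involves two costs, one for confidence and one for precision. In the worst case over algorithms, they behave as follows.

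1. Without unlabeled data, or with an unrestricted number of labels, precision costs held-out labels. Taking $w=2\eta$ in Theorem 1, at least of order $1/\eta$ are needed for small $\delta$.
2. With unlabeled data and binary labels, precision costs no held-out labels on regular problems, once the training set is large.
3. Confidence always costs labels. For errors bounded below $1/4$, the best limiting failure probability with $k$ test labels is exactly $2^{-k}$.

The result falls short in two ways. First, tightness is not proved for noise-free, balanced problems whose class has exponentially many concepts in small balls. The bound remains valid there. Removing the hypothesis on $\mathcal F$ from Theorem 3 would close this case. We conjecture that it can be removed, but have no proof.

Second, the bound is not practical. Computing it means solving a game whose table takes exponentially many training runs, and the proof gives no explicit $n_0$. Finding a rate and an efficient construction is open.
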